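\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\CEA}{\mathit{CEA}}
\newcommand{\CEL}{\mathit{CEL}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\R}{\mathbb{R}}

\title{Between Proportionality and Egalitarianism:\\ A Sharp Dichotomy for Claims Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
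\maketitle

\begin{abstract}
\noindent A compromise between the Proportional (P) and Constrained Equal Awards (CEA) rules can give a claimant less than either rule would. For the P--CEA rules with a positive baseline and $n\ge2$ agents, we show that the worst-case award is exactly the fraction $2/(1+\sqrt{n/2})$ of the smaller benchmark award. We ask whether any consistent rule keeps every agent between her two benchmark awards, even approximately, in populations of every size. The only consistent rules that do so exactly are P and CEA. Now let a consistent rule treat equals equally, be continuous in the estate, and keep each award between $\alpha$ times the smaller and $\beta$ times the larger benchmark award, where $0<\alpha\le1\le\beta$. We prove that either recovery rates always differ by a factor of at most $\beta/\alpha$, or nobody ever receives more than $\beta$ times the award of an agent who is not paid in full. The rule is thus within a constant factor of a single benchmark on all problems. Both constants are optimal when $\alpha<1$. We also characterize the consistent, estate-continuous rules that satisfy either exact bound alone, and extend the exact result to the two pairs of benchmarks that include Constrained Equal Losses.
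\end{abstract}

\section{Introduction}

In a \emph{claims problem}, an estate must be shared by agents who together are owed more than it is worth. The \emph{Proportional rule} (P) pays everyone the same fraction of her claim. The \emph{Constrained Equal Awards rule} (CEA) pays everyone the same amount, except that nobody receives more than she claims. Large claimants prefer the first rule and small claimants the second, and many compromises have been proposed. A recent one is the \emph{P--CEA family} of \citet{bekm}, which honors each claim up to a baseline $L$ and shares what remains in proportion to the unpaid claims. Its members are \emph{consistent}: if some agents leave with their awards, the others have no reason to revise theirs.

The numerical illustration in that paper has a curious feature. With claims $(10,50,70)$ and estate $100$, the second agent receives $38.462$ under P and $45$ under CEA, but $38.261$ under the compromise with $L=5$ \citep[Table~2]{bekm}. She would rather see either side win the argument than see it settled in this way.

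This leads to our question. \emph{Can a consistent rule compromise between P and CEA while keeping each agent between, or at least near, the two amounts that these rules give her?} The question arises wherever a compromise needs the assent of the claimants. A creditor in a liquidation, or a country sharing a carbon budget, has a strong objection to a settlement that pays her far less than both of the principles it is meant to reconcile. The others have an equally strong objection if it pays her far more.

\subsection{Overview of Our Results}

We first measure the effect in the P--CEA family. For every $L>0$ and $n\ge2$ agents, the fraction of the smaller benchmark award that is guaranteed is exactly $2/(1+\sqrt{n/2})$, which tends to zero (Proposition~\ref{prop:pcea}).

Our main result shows that the difficulty is general. Call a rule \emph{regular} if it is consistent, treats equals equally, and is continuous in the estate. Let $0<\alpha\le1\le\beta$, and suppose that a regular rule $\varphi$ satisfies
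\[
\alpha\min\{P_i,\CEA_i\}\le\varphi_i\le\beta\max\{P_i,\CEA_i\}
\]
for every agent in every problem, with any number of agents. These bounds leave a great deal of room, because the ratio of the two benchmark awards is unbounded. Nevertheless, $\varphi$ is within a factor $\beta/\alpha$ of P on all problems, or within a factor $\beta$ of CEA on all problems. Theorem~\ref{thm:main} proves this in a stronger form, with constants that are optimal whenever $\alpha<1$. For $\alpha=\beta=1$, consistency alone suffices, and the rule is P or CEA (Theorem~\ref{thm:exact}).

We then impose one exact bound at a time and characterize the consistent, estate-continuous rules that meet it (Theorem~\ref{thm:onesided}). Each bound need only be checked on problems with at most three agents, and each admits a continuum of compromises. The upper bound forces every non-proportional payment schedule to honor small claims in full, as the P--CEA rules do. The lower bound forbids this, except in CEA itself, and imposes a sharp trade-off: if a non-proportional schedule pays very small claims at the rate $s$, then its award to a large claim $c$ is $O(c^{1-s})$ (Corollary~\ref{cor:growth}).

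Finally, we bring in the Constrained Equal Losses rule (CEL). For any two of P, CEA and CEL, no other consistent rule lies between them for every agent (Theorem~\ref{thm:three}).

\subsection{Relevant Literature}

The model is due to \citet{oneill}, and \citet{thomson2019} gives a full account. The result closest to ours is that of \citet{thomson2015b}. He averages P and CEA in two-agent problems, with a weight that depends on the claims, and shows that only P and CEA themselves have consistent extensions. \citet{thomson2007} develops the underlying technique and treats averages of CEA and CEL. In our exact theorems the weight may also depend on the estate and differ from agent to agent. Our hypothesis concerns larger problems as well, so neither set of results formally contains the other. This is unavoidable, since every P--CEA rule lies between the benchmarks when there are two agents. We know of no earlier counterpart to the approximate dichotomy or to the one-sided characterizations.

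Other compromises between P and CEA are proposed by \citet{gp2014a} and \citet{thomson2015a}. The idea of bounding each agent's award by what two focal rules give her comes from work on mediation \citep{gadea,gp2014b}, where it is used to justify the average of the two rules. We combine such bounds with consistency. Rules are more often compared in the Lorenz order \citep{bosmans}, and this is how \citet{bekm} place their family between P and CEA. That order compares cumulative awards, so it can hide the loss of an agent in the middle.

Describing a consistent rule by payment schedules is the idea of \citet{young}. We prove the simple version that we need, so the paper is self-contained.

\subsection{Structure of the Paper}

Section~2 sets out the model and computes the guarantee of the P--CEA family. Section~3 states the axioms and proves the dichotomy and the characterizations. Section~4 treats losses, and Section~5 concludes.

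\section{Model}

Potential agents are indexed by the natural numbers. A \emph{problem} $(\bc,e)$ consists of a finite nonempty set $N$ of agents, claims $\bc\in\R_{++}^N$, and an estate $e\in[0,c_N]$, where $c_N=\sum_{i\in N}c_i$. It is \emph{interior} if $0<e<c_N$. An \emph{award vector} $\bx$ satisfies $0\le x_i\le c_i$ and $\sum_i x_i=e$. We call $x_i/c_i$ the \emph{recovery rate} of agent $i$. A \emph{rule} $\varphi$ chooses an award vector for each problem. We use three standard properties.

\medskip
\noindent\textbf{Consistency.} If $\bx=\varphi(\bc,e)$ and $\emptyset\ne S\subseteq N$, then $\varphi(\bc|_S,\sum_{i\in S}x_i)=\bx|_S$.

\noindent\textbf{Equal Treatment of Equals.} If $c_i=c_j$, then $\varphi_i(\bc,e)=\varphi_j(\bc,e)$.

\noindent\textbf{Estate Continuity.} For each $\bc$, the map $e\mapsto\varphi(\bc,e)$ is continuous.
\medskip

A rule with all three properties is \emph{regular}.

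A \emph{schedule} on a set $D\subseteq\R_{++}$ is a function $f$ with $0\le f(c)\le c$ for $c\in D$. Unless stated otherwise $D=\R_{++}$, and we put $f(0)=0$. For claims in $D$, the schedule \emph{generates} the award vector $(f(c_i))_{i\in N}$ of the problem with estate $\sum_if(c_i)$. A \emph{Young rule} is given by a family of schedules $f_\tau$ such that $f_\tau(c)$ is continuous and nondecreasing in $\tau$ and runs from $0$ to $c$. It chooses exactly the vectors that these schedules generate. Young rules are regular.

\subsection{Benchmark Rules}

Write $z^+=\max\{z,0\}$. The three classical rules are
\[
P_i(\bc,e)=\frac{e}{c_N}\,c_i,\qquad \CEA_i(\bc,e)=\min\{c_i,\lambda\},\qquad \CEL_i(\bc,e)=(c_i-\mu)^+,
\]
where the \emph{award level} $\lambda$ and the \emph{loss level} $\mu$ make the awards sum to $e$. In an interior problem both levels are positive and unique. We omit the argument $(\bc,e)$ when it is clear. For every $t\ge0$,
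\begin{equation}\label{eq:cea}
e\le\sum_j\min\{c_j,t\}\quad\Longrightarrow\quad \CEA_i\le\min\{c_i,t\}\ \text{ for all }i,
\end{equation}
and the same holds with both inequalities reversed. Taking $t=\max_jx_j$ shows that every award vector $\bx$ satisfies
\begin{equation}\label{eq:max}
\CEA_i\le\min\{c_i,\max_jx_j\}.
\end{equation}

We measure closeness to a benchmark as follows.

\begin{definition}
Let $K,B\ge1$. An award vector $\bx$ is \emph{$K$-proportional} if $x_i/c_i\le Kx_j/c_j$ for all $i,j$. It is \emph{$B$-egalitarian} if $x_j\le Bx_i$ for all $j$ whenever $x_i<c_i$. Equivalently, $x_i\ge\min\{c_i,\max_jx_j/B\}$ for all $i$.
\end{definition}

Both properties are preserved by limits and by restriction to subgroups, and both hold for $\bx=\mathbf 0$ and $\bx=\bc$. They imply, respectively,
\begin{equation}\label{eq:close}
P_i/K\le x_i\le KP_i\qquad\text{and}\qquad \CEA_i/B\le x_i\le B\,\CEA_i .
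\end{equation}
The first pair of inequalities holds because $e/c_N$ is a weighted average of the recovery rates. The third inequality follows from \eqref{eq:max}. For the fourth, suppose $x_i>\CEA_i$. Then $\CEA_i=\lambda$ and some $j$ has $x_j<\min\{c_j,\lambda\}$, so $x_i\le Bx_j<B\lambda$. In particular, the $1$-proportional vector is P and the $1$-egalitarian vector is CEA.

\subsection{Individual Comparisons in the P--CEA Family}

The \emph{P--CEA rule} $\psi^L$ of \citet{bekm} coincides with CEA when $e\le\sum_j\min\{c_j,L\}$. Otherwise,
\[
\psi^L_i(\bc,e)=\min\{c_i,L\}+\sigma(c_i-L)^+,
\]
where $\sigma\in(0,1]$ makes the awards sum to $e$. It is a Young rule.

\begin{example}
Forty-eight agents claim $1$ each, two others claim $1001$ and $9001$, and $e=60$. Table~\ref{tab} shows that the benchmarks nearly agree on what the middle claimant should receive. The compromise gives her about a third of that amount.
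\end{example}

\begin{table}[ht]
\centering
\caption{Awards in a problem with fifty agents}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
\textbf{Rule}&\textbf{Claim 1}&\textbf{Claim 1001}&\textbf{Claim 9001}\\
\midrule
Proportional&0.006&5.976&53.737\\
CEA&1&6&6\\
$\psi^{1}$&1&2&10\\
\bottomrule
\end{tabular}
\end{table}

This is essentially the worst case for fifty agents.

\begin{proposition}\label{prop:pcea}
Let $L>0$ and $n\ge2$. In every problem with $n$ agents,
\[
\psi_i^L\ge\rho_n\min\{P_i,\CEA_i\}\quad\text{for all }i,\qquad\text{where }\rho_n=\frac{2}{1+\sqrt{n/2}}.
\]
No larger constant has this property.
\end{proposition}

\begin{proof}
Rescale so that $L=1$. Put $A=\sum_j\min\{c_j,1\}\le n$ and $Y=e-A$. We have $\psi^1_i\ge\CEA_i$ if $Y\le0$ or $c_i\le1$, and also, by \eqref{eq:max}, if $c_i$ is the largest claim. Assume that none of these holds, and write $\psi^1_i=1+y$ with $y=\sigma(c_i-1)$.

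CEA gives each $j$ at least $\min\{c_j,1\}$, and the excesses sum to $Y$. The largest claimant's excess is at least that of $i$, so $\CEA_i\le1+Y/2$. Since $c_N=A+Y/\sigma$, we also have
\[
P_i=(A+Y)\,\frac{\sigma+y}{\sigma A+Y}.
\]
For fixed $A,Y,y$, this expression is monotone in $\sigma\in[0,1]$. Hence either $P_i\le1+y$, and we are done, or $P_i\le(n+Y)y/Y$. In the second case,
\[
\frac{1+y}{\min\{P_i,\CEA_i\}}\ge\frac{2}{2+Y}+\frac{Y}{n+Y}
=1-\frac{n-2}{n+2+Y+2n/Y}\ge1-\frac{n-2}{(\sqrt n+\sqrt2)^2}=\rho_n.
\]

For sharpness, let $Y=\sqrt{2n}$ and $e=n+Y$. Take $n-2$ claims equal to $1$, together with the claims $1+1/\sigma$ and $1+(Y-1)/\sigma$. The agent who claims $1+1/\sigma$ receives $2$. As $\sigma\to0$, both of her benchmark awards tend to $1+\sqrt{n/2}$.
\end{proof}

\section{Axiomatic Characterizations}

Throughout, $0<\alpha\le1\le\beta<\infty$.

\begin{axiom}[Benchmark Lower Bound, $\LB_\alpha$]
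In every problem, $\varphi_i\ge\alpha\min\{P_i,\CEA_i\}$ for all $i$.
\end{axiom}

\begin{axiom}[Benchmark Upper Bound, $\UB_\beta$]
In every problem, $\varphi_i\le\beta\max\{P_i,\CEA_i\}$ for all $i$.
\end{axiom}

When both principles agree that an agent deserves at least some amount, $\LB_1$ gives it to her. When both agree that she deserves at most some amount, $\UB_1$ holds her to it. The factors $\alpha$ and $\beta$ allow a fixed tolerance, which may be as generous as one likes. We say that a schedule satisfies a bound if all the vectors it generates do.

\subsection{Preliminary Lemmas}

A rule is \emph{extendable} if, for each problem $(\bc,e)$ on $N$ and each finite set of additional agents with arbitrary claims, there is an estate for the enlarged group at which the members of $N$ receive $\varphi(\bc,e)$.

\begin{lemma}\label{lem:schedule}
Let $\varphi$ be consistent.
\begin{enumerate}
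\item[(a)] If $\varphi$ is estate-continuous, then it is extendable.
\item[(b)] Suppose that $\varphi$ is extendable and treats equals equally. Then each vector $\varphi(\bc,e)$ is generated by a schedule $f$ on $D=\mathbb Q_{++}\cup\{c_i:i\in N\}$ with the following property: for every finite list of claims in $D$, the rule chooses the vector generated by $f$ for some group of agents with those claims.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As the estate of the enlarged group increases, the total award of $N$ moves continuously from $0$ to $c_N$. At some estate it equals $e$, and consistency applies.

(b) Add agents one at a time, so that each element of $D$ is claimed infinitely often. By extendability, the earlier awards can be kept at each step. By equal treatment, each award is a function $f$ of the claim. Every finite list of claims in $D$ occurs in some subgroup, and consistency gives the stated property.
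\end{proof}

The schedule in (b) therefore inherits any bound that $\varphi$ satisfies. The next two lemmas give necessary conditions and sufficient conditions for a schedule to satisfy a bound.

\begin{lemma}\label{lem:test}
Let $f$ be a schedule on $D$. Let $a,b\in D$, $r\in(0,1]$, and $k,t>0$.
\begin{enumerate}
\item[(a)] If $f$ satisfies $\LB_\alpha$, and $kf(a)+f(b)$ is strictly larger than both
\[
r(ka+b)\qquad\text{and}\qquad k\min\{a,t\}+\min\{b,t\},
\]
then $f(m)\ge\alpha\min\{rm,t\}$ for all $m\in D$.
\item[(b)] If $f$ satisfies $\UB_\beta$, and $kf(a)+f(b)$ is strictly smaller than both, then $f(m)\le\beta\max\{rm,t\}$ for all $m\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\lfloor k\nu\rfloor$ agents with claim $a$, $\nu$ agents with claim $b$, and one agent $i$ with claim $m$. Let $e=\sum_jf(c_j)$. In case (a), for large $\nu$, the estate exceeds both $rc_N$ and $\sum_j\min\{c_j,t\}$. Thus $P_i\ge rm$ and $\CEA_i\ge\min\{m,t\}\ge\min\{rm,t\}$. In case (b), we obtain $P_i\le rm$ and $\CEA_i\le t$ in the same way.
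\end{proof}

\begin{lemma}\label{lem:cert}
Let $f$ be a schedule, $m,\gamma>0$, $x=f(m)$, and $w\in[0,1]$. Define
\[
g(c)=w\,\frac{x}{\gamma m}\,c+(1-w)\min\Big\{c,\frac x\gamma\Big\}.
\]
Consider a vector generated by $f$ in which agent $i$ claims $m$. If $f\le g$, then $x\ge\gamma\min\{P_i,\CEA_i\}$. If $f\ge g$ and $\gamma\ge1$, then $x\le\gamma\max\{P_i,\CEA_i\}$.
\end{lemma}

\begin{proof}
If $f\le g$, summing over agents gives $e\le xc_N/(\gamma m)$ or $e\le\sum_j\min\{c_j,x/\gamma\}$. Hence $P_i\le x/\gamma$ or, by \eqref{eq:cea}, $\CEA_i\le x/\gamma$. If $f\ge g$, reverse the inequalities and use $x/\gamma\le m$.
\end{proof}

\subsection{The Dichotomy}

We first show that each schedule is close to one benchmark. The key is a population of many small claimants and a few very large ones. A slight change in its composition barely moves the proportional rate, but moves the CEA award level over a huge range. An agent in the middle can therefore be compared with almost the same proportional award from above and from below.

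\begin{lemma}\label{lem:local}
Let $f$ be a schedule on $D\supseteq\mathbb Q_{++}$ that satisfies $\LB_\alpha$ and $\UB_\beta$. If $f$ is bounded, every vector it generates is $\beta$-egalitarian. If $f$ is unbounded, every vector it generates is $(\beta/\alpha)$-proportional.
\end{lemma}

\begin{proof}
\textit{Case 1: $X=\sup f$ is finite.} Let $f(a)<a$, and take $t\in(f(a),a)$ and $r\in(0,1]$. Choose $k$ with $k(t-f(a))>X$, and then $b\in D$ with $rb>kf(a)+X$. Then $kf(a)+f(b)$ is smaller than both $kt$ and $rb$. Lemma~\ref{lem:test}(b) gives $f(m)\le\beta\max\{rm,t\}$ for every $m\in D$. Letting $r\to0$ and $t\to f(a)$ yields $f(m)\le\beta f(a)$.

\textit{Case 2: $f$ is unbounded.} If the assertion fails, there are $m_0,m_1\in D$ and numbers $r_0,r_1$ such that
\[
\frac{f(m_0)}{\alpha m_0}<r_0<r_1<\frac{f(m_1)}{\beta m_1}\le1.
\]
Put $t_0=r_0m_0$ and $t_1=r_1m_1$. The conclusion of Lemma~\ref{lem:test}(a) is false for $(r_0,t_0)$, and that of Lemma~\ref{lem:test}(b) is false for $(r_1,t_1)$. So no choice of $a,b,k$ satisfies the corresponding hypotheses.

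Fix $a\in D$ with $a<\min\{t_0,t_1\}$, and take any $b\in D$ with $f(b)>\max\{t_0,t_1\}$. Part (b), with both claims equal to $a$, shows that $f(a)\ge r_1a$. Part (a), with both claims equal to $b$, shows that $f(b)\le r_0b$. Hence, for $r\in(r_0,r_1)$, the number
\[
k(r)=\frac{rb-f(b)}{f(a)-ra}
\]
is positive. It satisfies $k(r)f(a)+f(b)=r\,(k(r)a+b)$, so the comparison with the first quantity in Lemma~\ref{lem:test} holds both in (a) and in (b). The comparison with the second quantity must then fail in both, which means that
\begin{equation}\label{eq:squeeze}
t_1\le f(b)-k(r)\,\big(a-f(a)\big)\le t_0\qquad\text{for all }r\in(r_0,r_1).
\end{equation}
Since $f(b)>t_0$, it follows that $a-f(a)>0$. Moreover,
\[
k'(r)=\frac{b+ak(r)}{f(a)-ra}\ge\frac ba .
\]
Thus \eqref{eq:squeeze} implies $(a-f(a))(r_1-r_0)\,b/a\le t_0-t_1$. But $b\ge f(b)$ can be taken arbitrarily large while the other terms stay fixed, a contradiction.
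\end{proof}

Next we show that a rule cannot follow one benchmark in some problems and the other in the rest.

\begin{lemma}\label{lem:global}
Let $\varphi$ be consistent and estate-continuous, and suppose that each vector it chooses is $K$-proportional or $B$-egalitarian. Then all of these vectors are $K$-proportional, or all are $B$-egalitarian.
\end{lemma}

\begin{proof}
Suppose that $\bx=\varphi(\bc,e)$, on the group $N$, is not $K$-proportional. Then $\eta=\max_jx_j/B$ is positive, and some member of $N$ is not paid in full. Let $(\bc',e')$ be an interior problem on any group $N'$. It suffices to show that $\varphi(\bc',e')$ is $B$-egalitarian.

Take agents $p,q\notin N\cup N'$ with claims $\eta$ and $G$, where $G>KBe$ will be large. Extend $\bx$ to $N\cup\{p,q\}$ by Lemma~\ref{lem:schedule}(a). The extension is not $K$-proportional, so it is $B$-egalitarian. Hence $p$ receives $\eta$ and $q$ receives at most $Be$. Restrict this vector to $\{p,q\}$, and extend it to $M=N'\cup\{p,q\}$, where $N'$ has claims $\bc'$.

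Let $\nu=|M|$, and let $\by(z)$ be the vector chosen for $M$ at estate $z$. We have found an estate $z_0$ with $y_p(z_0)=\eta$ and $y_q(z_0)\le Be$. Since $G>KBe$, the vector $\by(z_0)$ is not $K$-proportional. It is therefore $B$-egalitarian, and $\eta\le z_0\le\nu B^2e$. Let $(z_-,z_+)$ be the largest open interval around $z_0$ on which $\by$ is not $K$-proportional. By continuity, $\by$ is $B$-egalitarian on $[z_-,z_+]$, and it is also $K$-proportional at both endpoints.

At $z_-$, the recovery rate of $q$ is at most $\nu B^2e/G$. So $N'$ receives at most $K\nu B^2e\,c'_{N'}/G$ in total, which is less than $e'$ for large $G$.

At $z_+$, the largest award is at least $\eta/\nu$, so $y_p\ge\eta/(\nu B)$. Then $K$-proportionality gives $y_q\ge G/(K\nu B)$. Since the vector is $B$-egalitarian, every claim up to $G/(K\nu B^2)$ is paid in full. For large $G$, the group $N'$ therefore receives $c'_{N'}>e'$.

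It follows that $N'$ receives exactly $e'$ at some estate in $[z_-,z_+]$. By consistency, $\varphi(\bc',e')$ is a restriction of a $B$-egalitarian vector.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
If a regular rule satisfies $\LB_\alpha$ and $\UB_\beta$, then at least one of the following holds:
\begin{enumerate}
\item[(P)] every vector it chooses is $(\beta/\alpha)$-proportional;
\item[(E)] every vector it chooses is $\beta$-egalitarian.
\end{enumerate}
For every $\alpha<1\le\beta$, neither constant can be lowered, even among Young rules.
\end{theorem}

\begin{proof}
The dichotomy follows from Lemmas~\ref{lem:schedule}, \ref{lem:local} and~\ref{lem:global}. For sharpness, let $\alpha<1$.

\textit{The constant in (P).} For $0\le u\le v\le1$, let $\chi^{u,v}$ be the Young rule with the following schedules, in increasing order: $rc$ for $r\in[0,u]$, then
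\[
f(c)=uc+(v-u)\min\{c,\tau\}\qquad\text{for }\tau\in(0,\infty),
\]
and then $rc$ for $r\in[v,1]$. Choose
\[
u=\frac{\alpha(1-\alpha)}{\beta-\alpha},\qquad v=\frac{\beta(1-\alpha)}{\beta-\alpha}.
\]
Then $0<u<v\le1$, $v-u=1-\alpha$ and $v/u=\beta/\alpha$. The linear schedules satisfy both bounds. For $f$, fix a claim $m$ and let $x=f(m)$, so that $x-um=(v-u)\min\{m,\tau\}$.

Consider the lower bound. If $m\le\tau$, the agent has the highest recovery rate, so $x\ge P_i$. If $m>\tau$, use Lemma~\ref{lem:cert} with $\gamma=\alpha$ and $w=\alpha um/x\le\alpha$. Here $g(c)=uc+(1-w)\min\{c,x/\alpha\}$. We have $g\ge f$ because
\[
1-w\ge v-u\qquad\text{and}\qquad(1-w)x/\alpha=x/\alpha-um\ge(v-u)\tau.
\]
Consider the upper bound. If $x\le\beta um$, then $x\le\beta P_i$, because all recovery rates are at least $u$. Otherwise use Lemma~\ref{lem:cert} with $\gamma=\beta$ and $w=\beta um/x\in[\alpha,1)$. Here $g(c)=uc+(1-w)\min\{c,x/\beta\}$. We have $g\le f$ because
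\[
1-w\le v-u\qquad\text{and}\qquad(1-w)x/\beta=x/\beta-um\le(v-u)\tau.
\]
So $\chi^{u,v}$ satisfies both axioms. It is proportional whenever $e\le uc_N$, so it fails (E) for every constant. Under $f$, the ratio of the recovery rates of a small and a large claim approaches $v/u=\beta/\alpha$.

\textit{The constant in (E).} Consider the Young rule with schedules
\[
f_\tau(c)=\min\{c,\ \alpha c+(1-\alpha)\tau,\ \beta\tau\},\qquad\tau\in[0,\infty].
\]
Exactly the claims $c\le\tau$ are paid in full, and all others receive between $\tau$ and $\beta\tau$. So the chosen vectors are $\beta$-egalitarian, and $\UB_\beta$ follows from \eqref{eq:close}. By \eqref{eq:max}, $f_\tau(c_i)\ge\alpha\min\{c_i,\beta\tau\}\ge\alpha\,\CEA_i$, so $\LB_\alpha$ holds. Since $f_1$ is bounded, the rule fails (P) for every constant. A claim slightly above $\tau$ and a very large claim receive awards whose ratio approaches $\beta$.
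\end{proof}

By \eqref{eq:close}, a regular rule therefore satisfies both axioms for \emph{some} constants if and only if it is within a constant factor of one benchmark on all problems. When the bounds are exact, they supply all the regularity that the argument needs.

\begin{theorem}\label{thm:exact}
A rule satisfies consistency, $\LB_1$ and $\UB_1$ if and only if it is P or CEA.
\end{theorem}

\begin{proof}
Both rules have these properties. Conversely, let $\varphi$ have them. In a two-agent problem with equal claims, the bounds force equal division. By consistency, $\varphi$ treats equals equally.

For $r\in(0,1)$ and $t>0$, call a problem \emph{$(r,t)$-balanced} if $e=rc_N=\sum_j\min\{c_j,t\}$. Every interior problem is balanced for exactly one pair $(r,t)$. The function $c\mapsto\min\{c,t\}-rc$ takes every value in $(-\infty,(1-r)t]$. Hence any claims vector can be completed, by adding finitely many agents, to that of an $(r,t)$-balanced problem.

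\textit{Step 1: $\varphi$ is extendable.} This is clear if $e=0$ or $e=c_N$. Let $(\bc,e)$ be $(r,t)$-balanced, and let additional agents be given. Add a further agent $p$ with claim $t/r$, and complete the whole group to an $(r,t)$-balanced problem. Both benchmarks give $p$ the amount $t$, so $\varphi$ does too. Let $\hat e$ be the total award of $N$ in this problem. By consistency, $p$ receives $t$ in the problem for $N\cup\{p\}$ with estate $\hat e+t$. For that group, both benchmarks give her $t$ at the estate $e+t$. Since $0<t<t/r$, both give her strictly more at any larger estate and strictly less at any smaller one. Therefore $\hat e=e$. Restricting to $N$ and the given agents yields the required extension.

By Lemmas~\ref{lem:schedule}(b) and~\ref{lem:local}, $\varphi$ now coincides with P or with CEA in each problem.

\textit{Step 2: the same benchmark is always used.} Call a problem a \emph{witness} if $\varphi$ differs from P there. Suppose that $(\bc,e)$, on $N$, is a witness, and let $r=e/c_N$. Let $(\bc',e')$ be an interior problem on a group disjoint from $N$, with award level $t$. Complete the union of the two groups to an $(r,t)$-balanced problem. If $\varphi$ coincided with P there, consistency would give $\varphi(\bc,e)=r\bc$, which is false. So it coincides with CEA, and consistency gives $\varphi(\bc',e')=\CEA(\bc',e')$.

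In particular, every interior problem with two agents outside $N$ and unequal claims is a witness. Every problem is thus disjoint from some witness, and $\varphi=\CEA$.
\end{proof}

\subsection{One Bound at a Time}

By Theorem~\ref{thm:exact}, a consistent compromise must give up one of the exact bounds. We now determine what is possible under the other. Write $f'$ for the right derivative.

\begin{definition}
The class $\mathcal F^-$ consists of the nondecreasing concave schedules $f$ such that, with $s=f'(0)$,
\begin{equation}\label{eq:diff}
\big(c-f(c)\big)f'(c)\le(1-s)f(c)\qquad\text{for all }c>0.
\end{equation}
The class $\mathcal F^+$ consists of the linear schedules, together with the nondecreasing schedules $f$ such that $f(c)/c$ is nonincreasing and, for some $\ell>0$, $f$ is the identity on $[0,\ell]$ and convex on $[\ell,\infty)$.
\end{definition}

\begin{theorem}\label{thm:onesided}
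For a consistent and estate-continuous rule, the following are equivalent:
\begin{enumerate}
\item[(i)] it satisfies $\LB_1$;
\item[(ii)] it satisfies $\LB_1$ in all problems with at most three agents;
\item[(iii)] each vector it chooses is generated by a schedule in $\mathcal F^-$.
\end{enumerate}
For a Young rule, these conditions hold if and only if all its schedules belong to $\mathcal F^-$. The same statements hold with $\UB_1$ and $\mathcal F^+$ in place of $\LB_1$ and $\mathcal F^-$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Under (ii), either bound forces equal division between two equal claims, so the rule is regular and Lemma~\ref{lem:schedule} applies. It therefore suffices to prove two statements about schedules. First, a schedule on a set $D\supseteq\mathbb Q_{++}$ that satisfies the bound for at most three agents extends to a member of the corresponding class. Second, every member of the class satisfies the bound.

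\textit{Necessity.} For two claims $a<b$, with awards indexed by claims, we have $P_a\le\CEA_a\le e/2$. Since the two awards sum to $e$, either bound gives $P_a\le f(a)\le\CEA_a$. Thus $f$ is nondecreasing and $f(c)/c$ is nonincreasing. It follows that $0\le f(b)-f(a)\le b-a$, so $f$ extends continuously to $\R_+$. The extension satisfies the bound for at most three agents, because P and CEA are continuous.

Let $\ell=\sup\{c\ge0:f(c)=c\}$. The identity belongs to both classes, so assume $\ell<\infty$. Then $f(c)=c$ on $[0,\ell]$ and $f(c)<c$ for $c>\ell$. Each point above $\ell$ lies in an open interval $I$ with $\sup_If<\inf I$. For three claims $m-h,m,m+h$ in $I$, both benchmarks give the middle agent one third of the estate generated by $f$. Hence $f$ is midpoint concave on $I$ under $\LB_1$, and midpoint convex under $\UB_1$. Being continuous, $f$ is accordingly concave or convex on $[\ell,\infty)$.

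Under $\UB_1$, this proves that $f\in\mathcal F^+$ if $\ell>0$. If $\ell=0$, convexity makes $f(c)/c$ nondecreasing as well, so $f$ is linear.

Under $\LB_1$, the function $f$ is concave on all of $\R_+$, since its slopes do not exceed $1$. It remains to prove \eqref{eq:diff}. Fix $m>0$, and write
\begin{equation}\label{eq:notation}
x=f(m),\qquad r=x/m,\qquad d=f'(m).
\end{equation}
Then $0\le d\le r\le s\le1$. Suppose that \eqref{eq:diff} fails at $m$, that is, $d(1-r)>r(1-s)$. Equivalently, $d(s-r)>(r-d)(1-s)$. Then $0<r<s$, and any $k$ slightly larger than $(r-d)/(s-r)$ satisfies
\[
ks+d>kr+r\qquad\text{and}\qquad ks+d>k.
\]
For the claims $(kh,m,m+h)$ with small $h>0$,
\[
e=2x+(ks+d)h+o(h),\qquad rc_N=2x+(kr+r)h,\qquad\sum_j\min\{c_j,x\}=2x+kh.
\]
The first quantity exceeds the other two. Since $x<m$, both benchmarks give the agent with claim $m$ strictly more than $x$, a contradiction.

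\textit{Sufficiency.} Let $f$ belong to either class, fix $m>0$, and use the notation \eqref{eq:notation}. If $x=0$, then $f\equiv0$ and there is nothing to prove. If $x=m$, the lower bound is immediate, and the upper bound follows from Lemma~\ref{lem:cert} with $\gamma=1$ and $w=0$, since $f(c)\ge\min\{c,m\}$.

Let $0<x<m$. Since $f$ is nondecreasing and $f(c)/c$ is nonincreasing, $w=d/r$ lies in $[0,1]$. With this weight and $\gamma=1$, the function in Lemma~\ref{lem:cert} is
\[
g(c)=\begin{cases}(1+d-d/r)\,c&\text{if }c\le x,\\ x+d(c-m)&\text{if }c\ge x.\end{cases}
\]
Suppose $f\in\mathcal F^-$. Concavity gives $f\le g$ on $[x,\infty)$. Condition \eqref{eq:diff} says that $1+d-d/r\ge s$, so $f(c)\le sc\le g(c)$ on $[0,x]$.

Suppose $f\in\mathcal F^+$. Then $f$ is convex on $[x,\infty)$, because $f$ is linear or $x\ge\ell$. So $f\ge g$ there. For $c\le x$, we have $f(c)/c\ge f(x)/x\ge g(x)/x=g(c)/c$.

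In both cases, Lemma~\ref{lem:cert} gives the bound.
\end{proof}

\begin{remark}\label{rem}
The schedules of $\psi^L$ lie in $\mathcal F^+$, so every P--CEA rule satisfies $\UB_1$. The schedules of $\chi^{0,v}$ lie in $\mathcal F^-$, so these rules satisfy $\LB_1$. Explicitly, $\chi^{0,v}(\bc,e)=\CEA(v\bc,e)$ if $e<vc_N$, as in the first stage of the rules of \citet{tal}, and $\chi^{0,v}(\bc,e)=P(\bc,e)$ otherwise. As $v$ runs from $0$ to $1$, this family moves from P to CEA by capping large awards.

These two families and the average of P and CEA show that the axioms of Theorem~\ref{thm:exact} are independent. For estate-continuous rules, the bounds in that theorem need only be imposed on problems with at most three agents. Two agents are not enough, since $\rho_2=1$.
\end{remark}

Condition \eqref{eq:diff} links the two ends of the claims distribution. The better a non-proportional schedule treats the smallest claims, the more slowly its largest awards must grow.

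\begin{corollary}\label{cor:growth}
Let $f\in\mathcal F^-$ be nonlinear, and let $s=f'(0)$. Then $s>0$ and $f(c)=O(c^{1-s})$ as $c\to\infty$. If $s=1$, then $f(c)=\min\{c,\ell\}$ for some $\ell$. For each $s\in(0,1)$, the exponent $1-s$ is attained by a schedule of a Young rule that satisfies $\LB_1$.
\end{corollary}

\begin{proof}
Since $0\le f(c)\le sc$ and $f$ is nonlinear, $s>0$. If $s=1$, then \eqref{eq:diff} gives $f'=0$ wherever $f(c)<c$, which proves the assertions in that case. Let $s<1$. By concavity, $\delta(c)=sc-f(c)$ is positive for all large $c$. There,
\[
\big(\log f-(1-s)\log\delta\big)'=\frac{s\,\big[(c-f)f'-(1-s)f\big]}{f\,\delta}\le0.
\]
So $f/\delta^{1-s}$ is eventually nonincreasing, and the estimate follows from $\delta(c)\le c$.

Now let $f$ be the inverse of $x\mapsto(x+x^{1/(1-s)})/s$. It is increasing and concave, with $f'(0)=s$ and $f=\delta^{1-s}$. Hence \eqref{eq:diff} holds with equality, and $f(c)\sim(sc)^{1-s}$. The schedules $\tau f(c/\tau)$ belong to $\mathcal F^-$ and increase from $0$ to $sc$ as $\tau$ runs from $0$ to $\infty$. Followed by the schedules $rc$ with $r\in[s,1]$, they define the required rule.
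\end{proof}

This settles the case $\alpha=1$, which the sharpness statement of Theorem~\ref{thm:main} leaves out.

\begin{corollary}\label{cor:alpha}
A consistent and estate-continuous rule that satisfies $\LB_1$, and $\UB_\beta$ for some finite $\beta$, is P or CEA.
\end{corollary}

\begin{proof}
Let $f\not\equiv0$ be a schedule given by Lemma~\ref{lem:schedule}(b). By the proof of Theorem~\ref{thm:onesided}, it extends to a member of $\mathcal F^-$. If $f$ is unbounded, Lemma~\ref{lem:local} keeps $f(c)/c$ away from zero, so $f$ is linear by Corollary~\ref{cor:growth}. If $f$ is bounded, Lemma~\ref{lem:local} gives $f(c)=c$ for small $c$, so $s=1$ and $f(c)=\min\{c,\ell\}$. Now apply Lemma~\ref{lem:global} with $K=B=1$.
\end{proof}

Finally, we return to the guaranteed minimum. \citet{bekm} cap the baseline $L$ at the award level, so their \emph{Sustainable Lower Bound on Awards} ($\mathrm{SLBA}_L$) reads $\varphi_i\ge\min\{L,\CEA_i\}$. Under any such guarantee, however small, securing a fraction of the smaller benchmark award is as demanding as securing that fraction of the CEA award.

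\begin{proposition}\label{prop:floor}
Let a regular rule $\varphi$ satisfy $\mathrm{SLBA}_L$ for some $L>0$. Then $\varphi$ satisfies $\LB_\alpha$ if and only if $\varphi_i\ge\alpha\,\CEA_i$ for every agent in every problem. In particular, it satisfies $\LB_1$ only if it is CEA.
\end{proposition}

\begin{proof}
The condition clearly implies $\LB_\alpha$. Conversely, assume $\LB_\alpha$, take a problem with $e>0$, and let $f$ be the schedule of Lemma~\ref{lem:schedule}(b). Let $0<t<\sup f$ and $0<r<1$. Choose $b\in D$ with $f(b)>t$, and $a\in D$ with $a<\min\{L,f(b)/2\}$. With claims $(a,b)$ and estate $f(a)+f(b)$, CEA pays $a$ in full. So $\mathrm{SLBA}_L$ gives $f(a)=a$. The hypothesis of Lemma~\ref{lem:test}(a) now holds for large $k$. Letting $r\to1$ and $t\to\sup f$, we obtain $f(c_i)\ge\alpha\min\{c_i,\sup f\}$. This is at least $\alpha\,\CEA_i$ by \eqref{eq:max}.
\end{proof}

\section{Dual Analysis}

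The \emph{dual} of a rule $\varphi$ is $\varphi^d(\bc,e)=\bc-\varphi(\bc,c_N-e)$. Duality preserves consistency, equal treatment and estate continuity. It fixes P and exchanges CEA with CEL. Every result of Section~3 therefore has a counterpart in which awards are replaced by losses and CEA by CEL.

Say that $\varphi$ lies \emph{between} rules $R$ and $S$ if $\min\{R_i,S_i\}\le\varphi_i\le\max\{R_i,S_i\}$ for every agent in every problem. The pair consisting of CEA and CEL is its own dual, so it needs a separate argument. One might expect P to lie between these two rules. It does when the estate is half of the total claim, but not in general.

\begin{theorem}\label{thm:three}
Let $R$ and $S$ be any two of P, CEA and CEL. A consistent rule lies between $R$ and $S$ if and only if it is $R$ or $S$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:exact} and its dual cover the pairs that contain P. Let $\varphi$ be consistent and lie between CEA and CEL. As before, it treats equals equally.

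\textit{Step 1: $\varphi$ is extendable.} For $t,\mu>0$, the function $c\mapsto\min\{c,t\}-(c-\mu)^+$ takes every value in $(-\infty,\min\{t,\mu\}]$. So any claims vector can be completed to that of an interior problem with award level $t$ and loss level $\mu$. In such a problem, both benchmarks give $t$ to an agent with claim $t+\mu$. Both give her strictly more at any larger estate and strictly less at any smaller one. Step~1 in the proof of Theorem~\ref{thm:exact} now applies with this agent as $p$.

\textit{Step 2: each chosen vector is $\CEA(\bc,e)$, $\CEL(\bc,e)$ or $\bc/2$.} Let $f$ be a schedule given by Lemma~\ref{lem:schedule}(b). With two agents, a vector between the benchmarks is a convex combination of them, so the larger claimant has a weakly larger award and a weakly larger loss. Thus $f(c)$ and $c-f(c)$ are nondecreasing. Extend $f$ continuously to $\R_+$. The vectors it generates still lie between the benchmarks.

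If the set $J=\{c:0<f(c)<c\}$ is empty, then $f$ is zero or the identity. Otherwise $J=(\ell,\infty)$ for some $\ell\ge0$. For claims $m-h,m,m+h$ close enough to a given point of $J$, CEA gives equal awards and CEL gives equal losses. Both give the middle agent $e/3$. Hence $f$ is affine on $J$, with some slope $\sigma\in[0,1]$.

If $\sigma=0$, then $f(\ell)>0$. Since $\ell\notin J$, we get $f(\ell)=\ell$ and $f(c)=\min\{c,\ell\}$. If $\sigma=1$, the same argument applied to $c-f(c)$ gives $f(c)=(c-\ell)^+$. Suppose $0<\sigma<1$. Fix $a>0$ and take the claims $(a,b,b+a)$ with $b$ large. The estate generated by $f$ is $e=f(a)+2f(b)+\sigma a$. The number $t=(e-a)/2=\sigma b+O(1)$ lies in $[a,b-a]$. So CEA chooses $(a,t,t)$ and CEL chooses $(0,t,t+a)$. It follows that $f(b)=t$, that is, $f(a)=(1-\sigma)a$. Since $a$ was arbitrary, $\sigma=1-\sigma$ and $f(c)=c/2$.

\textit{Step 3: the same benchmark is always used.} Call a problem a witness if $\varphi$ differs from CEL there. Suppose that there is a witness on $N$, with loss level $\mu$. Take an interior problem $(\bc',e')$ on a disjoint group, with award level $t\ne\mu$. Complete the union of the two groups to a problem with levels $t$ and $\mu$. Its estate is not half of its total claim, for otherwise $\sum_j\min\{c_j,t\}$ and $\sum_j\min\{c_j,\mu\}$ would both equal the estate, forcing $t=\mu$. By Step~2, $\varphi$ coincides there with CEA or CEL. Consistency and the witness exclude CEL. Hence $\varphi(\bc',e')=\CEA(\bc',e')$.

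Now give two agents outside $N$ the claims $(2\tau,4\tau)$ and the estate $2\tau$. The award level is $\tau$ and the loss level is $2\tau$, and CEA differs from CEL. So this problem is a witness whenever $\tau\ne\mu$. Every interior problem is therefore disjoint from a witness whose loss level differs from that problem's award level. We conclude that $\varphi=\CEA$.
\end{proof}

\section{Conclusion}

A rule can be intermediate between P and CEA in its overall inequality and still be extreme for an individual claimant. Among regular rules, this cannot be avoided. Unless a rule stays within a constant factor of one benchmark on all problems, it sometimes gives an agent an arbitrarily small fraction, or an arbitrarily large multiple, of both of her benchmark awards.

The designer can choose which of these outcomes to exclude. The P--CEA rules never pay anyone more than both benchmarks, but in large populations their guaranteed minimum can be very costly for claimants in the middle. The capped rules of Remark~\ref{rem} never pay anyone less than both, but, CEA apart, they cannot honor small claims in full.

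Our approximate results use populations of unbounded size. Proposition~\ref{prop:pcea} gives the exact guarantee of one family for each $n$. The optimal constants in the dichotomy when the bounds are imposed only on problems with at most $n$ agents, and the values of $\alpha$ and $\beta$ for which a dichotomy then holds at all, remain to be determined.

\begin{thebibliography}{99}

\bibitem[Bandyopadhyay et~al.(2026)]{bekm}
Bandyopadhyay, A., S. Ertemel, R. Kumar, and S. Mukherjee (2026). Integrating proportionality and egalitarianism in claims problems. arXiv:2605.26948.

\bibitem[Bosmans and Lauwers(2011)]{bosmans}
Bosmans, K. and L. Lauwers (2011). Lorenz comparisons of nine rules for the adjudication of conflicting claims. \emph{International Journal of Game Theory} 40, 791--807.

\bibitem[Gadea-Blanco et~al.(2013)]{gadea}
Gadea-Blanco, P., J.-M. Gim\'enez-G\'omez, and M.~C. Marco-Gil (2013). Some game-theoretic grounds for meeting people half-way. Working paper, Universitat Rovira i Virgili.

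\bibitem[Gim\'enez-G\'omez and Peris(2014a)]{gp2014a}
Gim\'enez-G\'omez, J.-M. and J.~E. Peris (2014a). A proportional approach to claims problems with a guaranteed minimum. \emph{European Journal of Operational Research} 232, 109--116.

\bibitem[Gim\'enez-G\'omez and Peris(2014b)]{gp2014b}
Gim\'enez-G\'omez, J.-M. and J.~E. Peris (2014b). Mediation in claims problems. \emph{SERIEs} 5, 357--375.

\bibitem[Moreno-Ternero and Villar(2006)]{tal}
Moreno-Ternero, J.~D. and A. Villar (2006). The TAL-family of rules for bankruptcy problems. \emph{Social Choice and Welfare} 27, 231--249.

\bibitem[O'Neill(1982)]{oneill}
O'Neill, B. (1982). A problem of rights arbitration from the Talmud. \emph{Mathematical Social Sciences} 2, 345--371.

\bibitem[Thomson(2007)]{thomson2007}
Thomson, W. (2007). On the existence of consistent rules to adjudicate conflicting claims: a constructive geometric approach. \emph{Review of Economic Design} 11, 225--251.

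\bibitem[Thomson(2015a)]{thomson2015a}
Thomson, W. (2015a). For claims problems, compromising between the proportional and constrained equal awards rules. \emph{Economic Theory} 60, 495--520.

\bibitem[Thomson(2015b)]{thomson2015b}
Thomson, W. (2015b). For claims problems, another compromise between the proportional and constrained equal awards rules. \emph{Journal of Dynamics and Games} 2, 363--382.

\bibitem[Thomson(2019)]{thomson2019}
Thomson, W. (2019). \emph{How to Divide When There Isn't Enough}. Cambridge University Press.

\bibitem[Young(1987)]{young}
Young, H.~P. (1987). On dividing an amount according to individual claims or liabilities. \emph{Mathematics of Operations Research} 12, 398--414.

\end{thebibliography}
\end{document}
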